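# The Cost of Restoring Monotonicity in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Bayesian network violates monotonicity only slightly, one may hope to replace it by a similar network that is exactly monotone and still tractable. We show that this can be impossible. For every fixed $0<\delta\le\frac12$ and all large $n$, there is a polytree of polynomial size, with $n$ binary observable variables, in which raising the observations never lowers the output probability by more than $n^{-\delta/51}$. Consider any network that is isotone in distribution, preserves the probability of each joint observation up to a fixed factor, and has a junction tree with tables of at most $2^{n^{1-\delta}}$ entries. On some observation, its output differs from the polytree's by at least $\frac12-o(1)$, which is essentially the error of a constant output. If its observable variables have no parents, the condition on their probabilities can be dropped. The bound uses no complexity assumption, and is nearly tight since tables of $2^{n+1}$ entries always suffice.

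## 1 INTRODUCTION

The users of a diagnostic model expect that worse findings will not make a disease less likely. Van der Gaag, Bodlaender and Feelders [1] formalised this expectation for Bayesian networks as *monotonicity in distribution*. They showed that the property is hard to verify, even for polytrees, and closed with the problem of learning networks that are guaranteed to have it.

Later work has addressed verification [2], learning under order constraints [3], and the removal of violations by changing parameters [4]. Any method for learning or repair presupposes that a suitable monotone network exists. This seems plausible when the domain is monotone and a small network describes it accurately. The violations of such a network are small, and removing them would appear to require only a small change.

Several lower bounds concern related questions. Forbidding negations in circuits [5], or negative weights in threshold networks [6], can increase their size exponentially. Those results restrict the components of a model, whereas monotonicity in distribution restricts only the function computed. Closer to our question, Gergatsouli, Lucier and Tzamos [7] give an exponential query bound for making a black-box function monotone under a feasibility constraint. Their bound limits procedures, and does not exclude small monotone models. For polynomials in one variable, Lorentz and Zeller [8] showed that monotone approximation can be worse than unrestricted approximation by an unbounded factor. We know of no earlier lower bound on the junction trees of all monotone approximations to a nearly monotone network.

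In this paper, we prove such a bound. For large $n$ and $n^{-1/100}\le\varepsilon<\frac12$, we show that there is a polytree of polynomial size whose violations are at most $\varepsilon$, but for which isotone approximation with worst-case error $\frac12-\varepsilon$ requires a junction-tree table of more than
$$2^{\,n(\varepsilon/\log n)^{50}}$$
entries. The approximating network may have any digraph, any intermediate variables, arbitrary real probabilities and influences of any sign. Its monotonicity need not be verifiable. We do require that it either preserves the distribution of the observable variables up to a fixed factor, or gives these variables no parents.

The proof constructs a sequence of distributions over observations in which two kinds of step alternate. The first kind raises some observations. The second replaces the distribution by one that tractable networks cannot tell apart from it. The expected output of a tractable isotone network can hardly decrease along this sequence, yet that of our polytree falls from almost 1 to almost 0.

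Section 2 fixes our notation. Section 3 introduces approximate monotonicity and gives two simple repairs. Section 4 constructs the sequence of distributions, and Section 5 derives the lower bound from it. Section 6 lists some open questions.

## 2 BAYESIAN NETWORKS

A Bayesian network $\mathcal B$ consists of an acyclic digraph over finite-valued variables, with a conditional probability table for each variable given its parents. The product of the tables is its joint distribution $\Pr$. A variable together with its parents is a *family*. The network is a *polytree* if its underlying undirected graph is acyclic.

As in [1], we distinguish observable variables $X_1,\dots,X_n$, intermediate variables, and an output variable $C$. The observable variables have the values $0<1$, and their joint assignments are ordered coordinatewise by $\preceq$. The output has the values $\bar c<c$. We assume that $\Pr(x)>0$ for all $x\in\{0,1\}^n$, and call $f(x)=\Pr(c\mid x)$ the *output function*. The network is *isotone in distribution*, or isotone for short, if $x\preceq x'$ implies $f(x)\le f(x')$.

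A *junction tree* is a tree of sets of variables, called *bags*, such that each family lies in a bag and the bags containing any one variable form a subtree. Its cost is the largest number of joint value assignments to a bag. The *cost of a network* is the least cost of any of its junction trees.

We write $[k]=\{1,\dots,k\}$ and use $|w|$ for the sum of the entries of a vector $w$. Logarithms are to base 2.

## 3 APPROXIMATE MONOTONICITY

**Definition 1** *The* violation *of a network with output function $f$ is $\max_{x\preceq x'}\,(f(x)-f(x'))$.*

The maximum ranges over all comparable pairs, so a small violation also excludes the accumulation of many small decreases.

**Definition 2** *Let $\mathcal B$ and $\mathcal B'$ have the same observable variables, with distributions $\Pr,\Pr'$ and output functions $f,g$. Their* distance *is $\max_x|f(x)-g(x)|$. They are $K$-compatible if $\Pr(x)/K\le\Pr'(x)\le K\Pr(x)$ for all $x$.*

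Two simple repairs indicate the range in which a lower bound is possible.

**Proposition 1** *Let $\mathcal B$ have violation $\varepsilon$ and cost $W$.*

*a. There is a 1-compatible isotone network at distance at most $\varepsilon$, of cost at most $2^{n+1}$.*

*b. There is a 1-compatible isotone network at distance at most $n\varepsilon$, of cost at most $16(n+1)W$.*

**Proof**. For a, use a complete acyclic digraph on $X_1,\dots,X_n,C$ with the output function $\max_{y\preceq x}f(y)$.

For b, the function $(f(x)+\varepsilon|x|)/(1+n\varepsilon)$ is isotone and within $n\varepsilon$ of $f$. To realise it, add a parentless variable $J\in\{0,\dots,n\}$ that takes each positive value with probability $\varepsilon/(1+n\varepsilon)$. The new output is $C$ if $J=0$, and $X_J$ otherwise.

Root the junction tree at a bag containing $C$, and duplicate bags so that each has at most two children. Give each bag a binary variable stating that $X_J$ occurs in its subtree and equals 1. This variable is determined by $J$, the bag's observable variables, and the corresponding variables of its children. Each bag gains $J$ and at most four binary variables. □

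## 4 A NEARLY MONOTONE FUNCTION

From now on, $K\ge2$ is a fixed integer, $n$ is sufficiently large in terms of $K$, and $n^{-1/100}\le\varepsilon<\frac12$. Let $q$ be the least power of two with $q\ge(K^2+2)(\log n)/\varepsilon$. Let $M$ be the greatest power of two with $2Mq^{45}\le n$. We put
$$L=q^{14},\qquad P=q^{30},\qquad k=MqP,\qquad T=(q-1)q^{11},\qquad\tau=M^{-K^2-1}.$$
For large $n$, we have $qP\le\sqrt n\le M$ and $M2^{-q}\le\tau$.

### 4.1 A SINGLE BOARD

A *board* has the cells $V=[q]\times\mathbb Z_P$, arranged in $q$ rows. It carries a vector of *counters* $w\in\{0,\dots,L-1\}^V$. The board is *active* if $|w|$ is within $P/2$ of $qP(L-1)/2$. It is *low* if $|w|$ lies below this range, and *high* if $|w|$ lies above it.

A *probe* is a pair $z=(u,y)\in\mathbb Z_P\times\{0,1\}^q$. Given a *shift* $s\in\mathbb Z_P^q$, the probe *visits* the cell $(r,u+s(r))$ in each row $r$. Its *reading* is the binary vector with entries
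$$y(r)+w(r,u+s(r))\bmod2,\qquad r\in[q].$$
The *weight* of the reading is its number of ones. The probe's *score* is 0 on a low board, 1 on a high board, and the weight divided by $q$ on an active board.

In this subsection, we fix arbitrary shifts $s_1,\dots,s_k$. A *state* is a tuple $(w,z_1,\dots,z_k)$, where $z_j$ uses the shift $s_j$. Its score is the average score of its probes. A function of the state has *low degree* if it is a sum of functions that each depend on $w$ and at most $q$ probes. For distributions $\mu,\mu'$ over states, we write

- $\mu\equiv\mu'$ if every function of low degree has the same expectation under both;
- $\mu\approx_\gamma\mu'$ if the expectations differ by at most $\gamma$ for every function of low degree with values in $[0,1]$;
- $\mu\nearrow\mu'$ if they can be coupled so that the probes are equal and the counters satisfy $w\preceq w'$.

Our first lemma uses Markov's inequality for polynomials, in the manner of [9].

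**Lemma 1** *Let $w$ and an auxiliary variable $v$ be random. Given $(w,v)$, draw the probes independently from laws $\nu_j+\lambda\eta_j$, which may depend on $(w,v)$ and are probability distributions for all $\lambda\in[0,\beta]$. Let $\mu(\lambda)$ be the resulting distribution over states. For $\lambda\in[0,\beta]$:*

*a. $\mu(\lambda)\approx_\gamma\mu(0)$ with $\gamma=q^2\lambda/\beta$.*

*b. If the $\nu_j$ do not depend on $v$ and $\mathbb E[\eta_j\mid w]=0$ for all $j$, then this also holds with $\gamma=q^4\lambda^2/\beta^2$.*

**Proof**. Let $h$ have low degree and values in $[0,1]$. Then $\varphi(\lambda)=\mathbb E_{\mu(\lambda)}h$ is a polynomial of degree at most $q$ that maps $[0,\beta]$ into $[0,1]$. By Markov's inequality, differentiating a polynomial of degree at most $q$ multiplies its maximum modulus on $[0,\beta]$ by at most $2q^2/\beta$. Applied to $\varphi-\frac12$, this gives $|\varphi'|\le q^2/\beta$ and $|\varphi''|\le2q^4/\beta^2$. The first bound proves a. Under the assumptions of b,
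$$\varphi'(0)=\mathbb E\sum_j\sum_{z_1,\dots,z_k}h(w,z_1,\dots,z_k)\,\eta_j(z_j)\prod_{j'\ne j}\nu_{j'}(z_{j'})=0,$$
and Taylor's theorem gives the result. □

For a measure $p$ on $\{0,\dots,q\}$, we define a measure $\nu_j(w,p)$ on the values of probe $j$. We take $u$ uniform, draw a weight from $p$, and take the reading uniform among the vectors of that weight. Together with $w$, these choices determine $y$. The measure is linear in $p$. We write $\delta_i$ for the unit mass at $i$.

Let $\beta=1/(q(q+1))$ and $\theta=q^{-11}$. Let $p_0$ put mass $\beta$ on every weight, and an additional mass $1-1/q$ on the weight $q$. We move this additional mass to the weight 0 in $T$ steps, each of which transfers mass $\theta$ from some weight $i$ to $i-1$. This gives distributions $p_0,\dots,p_T$, all of whose entries are at least $\beta$.

Let $\mu_t$ be the distribution in which $w$ is uniform and, given $w$, the probes are independent with laws $\nu_j(w,p_t)$. By Chebyshev's inequality, the board fails to be active with probability at most $qL^2/(3P)=1/(3q)$. The means of $p_0$ and $p_T$ are $q-\frac12$ and $\frac12$. The expected score is therefore at least $1-1/q$ under $\mu_0$, and at most $1/q$ under $\mu_T$.

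We now show that raising a single counter imitates the passage from $\mu_{t-1}$ to $\mu_t$.

**Lemma 2** *Let $\gamma=6q^{-14}$. For each $t\in[T]$, there are distributions $\mu_{t-1}^+$ and $\mu_t^-$ with*
$$\mu_{t-1}\approx_\gamma\mu_{t-1}^+\nearrow\mu_t^-\approx_\gamma\mu_t.$$

**Proof**. Write $p_{t-1}=p+\theta\delta_i$ and $p_t=p+\theta\delta_{i-1}$. For a cell $v$ in row $r$, let $\pi_j(w,v,i,e)$ be the following law for probe $j$. The value $u$ is the unique one for which the probe visits $v$. The reading is uniform among the vectors of weight $i$ whose $r$-th entry is $e$.

If $v$ is uniform, then $u$ is uniform and independent of $r$. By symmetry among the rows,
$$\mathbb E_v\,\pi_j(w,v,i,1)=\nu_j(w,\delta_i),\qquad\mathbb E_v\,\pi_j(w,v,i-1,0)=\nu_j(w,\delta_{i-1}).\tag{1}$$

Draw $v$ uniformly, and $w$ uniformly subject to $w(v)\le L-2$. Then draw the probes independently from
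$$\nu_j(w,p)+\theta\,\pi_j(w,v,i,1).\tag{2}$$
This defines $\mu_{t-1}^+$. Let $w'$ arise from $w$ by adding 1 to $w(v)$, and let $\mu_t^-$ be the law of $w'$ with the same probes. Clearly $\mu_{t-1}^+\nearrow\mu_t^-$.

Dropping the condition $w(v)\le L-2$ changes $\mu_{t-1}^+$ by at most $1/L$ in total variation. By (1), Lemma 1b then applies with $\nu_j=\nu_j(w,p_{t-1})$, $\eta_j=\pi_j(w,v,i,1)-\nu_j(w,\delta_i)$ and $\lambda=\theta$. The laws are nonnegative for all $\lambda\in[0,\beta]$ because $p_{t-1}(i)\ge\beta$. The total error relative to $\mu_{t-1}$ is at most
$$1/L+q^4\theta^2/\beta^2\le5q^{-14}.$$

We turn to $\mu_t^-$. Raising $w(v)$ flips the $r$-th entry of the reading of a probe that visits $v$, and affects nothing else. Hence $\pi_j(w,v,i,1)=\pi_j(w',v,i-1,0)$. Moreover, $\nu_j(w,p)$ and $\nu_j(w',p)$ agree on the probes that do not visit $v$, and both give mass $\lambda=(1-\theta)/P$ to those that do. The law (2) and the law
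$$\nu_j(w',p)+\theta\,\pi_j(w',v,i-1,0)\tag{3}$$
are thus mixtures that share a component of weight $1-\lambda$. Two applications of Lemma 1a, on the interval $[0,1]$, show that replacing (2) by (3) incurs an error of at most $2q^2/P\le q^{-14}$.

Finally, $w'$ is uniform subject to $w'(v)\ge1$. Dropping this condition and applying Lemma 1b as before, we reach $\mu_t$ with a further error of at most $5q^{-14}$. □

The errors can be removed by the standard duality between polynomial approximation and indistinguishability; see [10].

**Lemma 3** *There are distributions over states with*
$$\Pi_0^-\equiv\Pi_0^+\nearrow\Pi_1^-\equiv\Pi_1^+\nearrow\cdots\nearrow\Pi_T^-\equiv\Pi_T^+,$$
*such that the expected score is at least $1-2/q$ under $\Pi_0^-$ and at most $2/q$ under $\Pi_T^+$.*

**Proof**. Put $\mu_0^-=\mu_0$ and $\mu_T^+=\mu_T$. By Lemma 2, $\mu_t^-\approx_{2\gamma}\mu_t^+$ for $0\le t\le T$. On the space of functions of low degree, with the maximum norm, the functional $h\mapsto\mathbb E_{\mu_t^-}h-\mathbb E_{\mu_t^+}h$ therefore has norm at most $4\gamma$.

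By the Hahn–Banach theorem, the functional is represented by a signed measure of $\ell_1$-norm at most $4\gamma$. This measure has total mass zero, since constants have low degree. It can thus be written as $2\gamma(\rho_t^+-\rho_t^-)$ for probability distributions $\rho_t^\pm$. It follows that $\mu_t^-+2\gamma\rho_t^-$ and $\mu_t^++2\gamma\rho_t^+$ agree on all functions of low degree.

With $\Gamma=2\gamma(T+1)\le12/q^2$, define
$$(1+\Gamma)\,\Pi_t^-=\mu_t^-+2\gamma\Big(\sum_{i<t}\rho_i^++\sum_{i\ge t}\rho_i^-\Big),$$
$$(1+\Gamma)\,\Pi_t^+=\mu_t^++2\gamma\Big(\sum_{i\le t}\rho_i^++\sum_{i>t}\rho_i^-\Big).$$
Then $\Pi_t^-\equiv\Pi_t^+$. The correction terms of $\Pi_t^+$ and $\Pi_{t+1}^-$ coincide, so $\Pi_t^+\nearrow\Pi_{t+1}^-$. The two ends are within $\Gamma\le1/q$ of $\mu_0$ and $\mu_T$ in total variation, which gives the bounds on the score. □

### 4.2 MULTIPLE BOARDS

We now take $M$ boards, and let $w=(w^1,\dots,w^M)$ denote all their counters. Board $a$ has shifts $s_{a,1},\dots,s_{a,k}$. A *data vector* $D$ consists of $k$ entries $D_j=(a_j,z_j)$, each holding an *address* $a_j\in[M]$ and a probe $z_j$. We define $\sigma(w,D)$ as the average, over $j\in[k]$, of the score of $z_j$ on board $a_j$ with the shift $s_{a_j,j}$.

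**Lemma 4** *The shifts can be chosen so that $\sigma(w,D)-\sigma(w',D)\le\varepsilon$ for all $D$ and all $w\preceq w'$.*

**Proof**. Choose all entries of all shifts independently and uniformly. Fix a set $Y$ containing at most $P$ cells of each board, and fix $a_j$ and $u_j$ for all $j$. The number of visits to $Y$ is a sum of $kq$ independent indicators, with expectation at most $k$. By the Chernoff bound, it reaches $3k\log M$ with probability at most
$$\big(e/(3\log M)\big)^{3k\log M}\le M^{-3k}.$$
There are at most $2^{MqP}(MP)^k\le(2M^2)^k<M^{3k}$ choices for $Y$ and the pairs $(a_j,u_j)$. For some choice of shifts, therefore, every data vector makes fewer than $3k\log M$ visits to every such $Y$.

Now let $w\preceq w'$. A board that is not active under both is low under $w$ or high under $w'$, so no score on it decreases. On a board that is active under both, at most $P$ counters differ. Taking the cells of these counters for $Y$, we find that $\sigma$ decreases by at most $3(\log M)/q\le\varepsilon$. □

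We fix such shifts and apply Lemma 3 to each board. The distribution $Q_t^\pm$ over pairs $(w,D)$ is defined as follows. Each board $a$ independently draws a state $(w^a,z^a_1,\dots,z^a_k)$ from its own $\Pi_t^\pm$. We then draw independent uniform addresses $a_j$ and put $D_j=(a_j,z_j^{a_j})$.

By Lemma 3, $Q_t^+$ and $Q_{t+1}^-$ can be coupled so that $D$ is unchanged and no counter decreases. Also,
$$\mathbb E_{Q_0^-}\,\sigma-\mathbb E_{Q_T^+}\,\sigma\ge1-4/q.\tag{4}$$

To tell $Q_t^-$ from $Q_t^+$, one has to find more than $q$ entries with the same address. A similar principle underlies moment-matching lower bounds in distribution testing [11]. We say that a function of $(w,D)$ is *narrow* if it is a nonnegative combination of indicators of events that each prescribe $w$ and at most $M/4$ entries of $D$.

**Lemma 5** *If $h$ is narrow and $h\le2$ everywhere, then $|\mathbb E_{Q_t^-}h-\mathbb E_{Q_t^+}h|\le2\tau$ for all $t$.*

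**Proof**. Consider an event that prescribes $w$ and the entries in a set $J$. Its probability is $M^{-|J|}$ times a product with one factor per board. The factor for board $a$ is the probability that its counters, and its probes with indices in $J$ that are addressed to it, have the prescribed values.

Call the event *crowded* if some address occurs in it more than $q$ times. An event that is not crowded has the same probability under $Q_t^-$ and $Q_t^+$, because $\Pi_t^-\equiv\Pi_t^+$ on every board.

Now modify either distribution by changing only the law of the addresses. Draw $a^*$ uniformly. Then let each address independently be $a^*$ with probability $2/M$, and uniform otherwise. The addresses of a crowded event now have probability at least
$$\frac1M\Big(\frac2M\Big)^{q+1}\Big(\frac{1-2/M}{M}\Big)^{|J|-q-1}\ge\frac{2^q}{M}\,M^{-|J|},$$
since $(1-2/M)^{M/4}\ge\frac12$. The expectation of $h$ under the modified distribution is at most 2, and all coefficients of $h$ are nonnegative. Under each original distribution, the crowded events therefore contribute between 0 and $2M2^{-q}\le2\tau$. □

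## 5 THE LOWER BOUND

### 5.1 THE POLYTREE

We encode the data vector by inner products, so as to use a theorem of Göös, Lovett, Meka, Watson and Zuckerman. For $\xi,\xi'\in(\{0,1\}^b)^{n_0}$, let $\mathrm{IP}(\xi,\xi')\in\{0,1\}^{n_0}$ list the inner products, modulo 2, of corresponding $b$-bit words. A *rectangle* is the product of a set of values of $\xi$ and a set of values of $\xi'$.

**Junta Theorem** [12] *There is a constant $\alpha>0$ with the following property. Let $b\ge100\log n_0$ and $\Delta\ge0$. Given a rectangle, let $A(D)$ be the fraction of the pairs with $\mathrm{IP}(\xi,\xi')=D$ that lie in it. Then there is a nonnegative combination $h$ of conjunctions of at most $\Delta$ literals such that, for all $D\in\{0,1\}^{n_0}$,*
$$|A(D)-h(D)|\le2^{-\alpha b}h(D)+2^{-\alpha b\Delta}.$$

An entry of our data vector consists of $\ell=\log M+\log P+q\le3q$ bits, so we take $n_0=k\ell\le M^3$. We choose $b=O(\log n)$, with a constant depending only on $K$, such that $b\ge100\log n_0$ and $2^{-\alpha b}\le\tau$.

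The observable variables fall into three groups, in the following order.

1. There are $2\ell$ *tapes* of $m=8kb$ positions. Each position has a *flag variable* followed by a *value variable*. The values at the flagged positions of a tape, truncated or padded with zeros to $kb$ bits, spell $k$ words of $b$ bits. Bit $i$ of $D_j$ is the inner product of the $j$-th words of tapes $2i-1$ and $2i$.
2. Each cell of each board has $L-1$ variables. Their sum is the cell's counter.
3. The first two groups have at most $2Mq^{45}\le n$ variables together. The remaining variables are ignored.

An assignment $x$ thus determines a pair $(w,D)$. With $\omega(x)$ denoting the number of ones in the first group, we define
$$f(x)=\begin{cases}0&\text{if }\omega(x)<4\ell kb,\\ \sigma(w,D)&\text{if }\omega(x)=4\ell kb,\\ 1&\text{if }\omega(x)>4\ell kb.\end{cases}$$
Restriction to one level is the familiar device of slice functions [13]. The flags serve to make the function hard for many partitions of its variables at once, a standard idea in communication complexity.

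**Lemma 6** *The function $f$ is the output function of a polytree $\mathcal B$ of size $n^{O(1)}$ and violation at most $\varepsilon$. Its observable variables are independent and uniform, and each variable has at most two parents.*

**Proof**. Suppose that $x\preceq x'$ and $f(x)>f(x')$. Then $\omega(x)=\omega(x')=4\ell kb$, so the two assignments agree on the tapes. They have the same data vector, and Lemma 4 bounds the decrease by $\varepsilon$.

The polytree is a chain $H_0\to H_1\to\cdots\to H_n\to C$ with additional arcs $X_i\to H_i$. The variable $H_0$ is a uniform pair $(j,r)\in[k]\times[q]$. The rest of the chain is deterministic and retains $(j,r)$.

While passing the tapes, the chain counts ones and flags, and stores one word and one partial inner product at a time. Of $D_j$, it retains only $a_j$, $u_j$ and the single bit $y_j(r)$. While passing the counters, it computes $|w^{a_j}|$ and the parity of the counter that probe $j$ visits in row $r$.

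If $\omega(x)\ne4\ell kb$, the output is the value prescribed by $f$. Otherwise, it is 0 for a low board, 1 for a high board, and entry $r$ of the reading for an active board. Averaging over $(j,r)$ gives $f(x)$. Each $H_i$ stores $O(\log n)$ bits, so all tables have polynomial size. □

### 5.2 NETWORKS OF SMALL COST

In this subsection, $\mathcal B'$ is any network that is $K$-compatible with $\mathcal B$ and has cost at most $2^{M/q^4}$. We denote its output function by $g$.

**Lemma 7** *The variables of $\mathcal B'$ can be partitioned into sets $S,U,U'$ such that*

*a. $S$ has at most $2^{M/q}$ joint value assignments;*

*b. every family lies in $U\cup S$ or in $U'\cup S$;*

*c. $U$ and $U'$ each contain at least $2kb$ value variables of every tape.*

**Proof**. Root a junction tree of least cost, and charge each value variable to the highest bag containing it. Repeatedly select a lowest bag whose remaining subtree is charged more than $m/(40\ell)$ variables, and delete that subtree. As there are $2\ell m$ value variables, at most $80\ell^2\le720q^2$ bags are selected. Let $S$ be their union. It has at most $2^{720M/q^2}\le2^{M/q}$ assignments, which proves a. In particular, $S$ contains at most $M\le m/4$ observable variables.

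Removing the selected bags splits the original tree into pieces, each charged at most $m/(40\ell)$ variables. Every variable outside $S$ occurs in just one piece. Assign the pieces independently and uniformly to $U$ or $U'$. Property b holds for every outcome.

For a given tape, the number of its value variables in $U$ has mean at least $3m/8$ and variance at most $m^2/(160\ell)$. It deviates from its mean by more than $m/8$ with probability at most $2/(5\ell)$. For some outcome, none of the $2\ell$ tapes shows such a deviation. Both sides then contain at least $m/4=2kb$ value variables of every tape. □

On each odd tape we pick $2kb$ value variables from $U$, and on each even tape we pick $2kb$ from $U'$. On every tape, we flag $kb$ of the picked positions. Given counters $w$ and strings $\xi,\xi'\in(\{0,1\}^b)^{k\ell}$, we define an assignment $x(w,\xi,\xi')$ as follows:

- the flagged positions of the odd tapes spell $\xi$, and those of the even tapes spell $\xi'$;
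- the other $kb$ picked positions of a tape hold the complements of its flagged values;
- each counter is written in unary, with its ones first;
- all other observable variables are 0.

Each tape has exactly $2kb$ ones, so $f(x(w,\xi,\xi'))=\sigma(w,\mathrm{IP}(\xi,\xi'))$. For a function $F$ on assignments, let $\overline F(w,D)$ be the average of $F(x(w,\xi,\xi'))$ over all pairs with $\mathrm{IP}(\xi,\xi')=D$. Then $\overline f=\sigma$.

**Lemma 8** *For all $t$, we have $|\mathbb E_{Q_t^-}\,\overline g-\mathbb E_{Q_t^+}\,\overline g|\le10/M$.*

**Proof**. Put $Z(x)=2^n\Pr'(x)/K$ and $N(x)=2^n\Pr'(c,x)/K$, so that $g=N/Z$. By compatibility, $K^{-2}\le Z\le1$ and $0\le N\le Z$. Let $d=K^2\log M\le q$. The function
$$g\cdot\big(1-(1-Z)^d\big)=\sum_{i=1}^d(-1)^{i-1}\binom di NZ^{i-1}\tag{5}$$
is within $(1-K^{-2})^d\le1/M$ of $g$. We consider its terms $F=NZ^{i-1}$ separately.

Fix $w$. The variables that depend on $\xi$ lie in $U$, and those that depend on $\xi'$ lie in $U'$. Summing over the assignments to $S$, we find from Lemma 7 that $N$ and $Z$ are each sums of at most $2^{M/q}$ products $\phi(\xi)\psi(\xi')$ of nonnegative functions. Hence $F$ is a sum of at most $2^M$ such products.

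Since $F\le1$, each product can be rescaled so that both its factors have values in $[0,1]$. Comparing the factors with independent uniform thresholds writes the product as a convex combination of indicators of rectangles.

We apply the Junta Theorem to these rectangles, with $\Delta=M/4$, and add up the results. A conjunction of at most $M/4$ literals is a sum of indicators that each prescribe at most $M/4$ entries of $D$. Doing this for every $w$ therefore yields a narrow function $h$ with
$$|\overline F-h|\le\tau h+2^M\tau^{M/4}\le\tau h+\tau.$$
From $\overline F\le1$ we obtain $h\le(1+\tau)/(1-\tau)\le2$, and hence $|\overline F-h|\le3\tau$. By Lemma 5, the expectations of $\overline F$ under $Q_t^-$ and $Q_t^+$ differ by at most $8\tau$.

The absolute values of the coefficients in (5) sum to less than $2^d=M^{K^2}$. The expectations of $\overline g$ thus differ by at most $2/M+8\tau M^{K^2}=10/M$. □

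### 5.3 THE MAIN RESULT

**Theorem 1** *Fix an integer $K\ge2$. For all sufficiently large $n$ and all $n^{-1/100}\le\varepsilon<\frac12$, there is a polytree $\mathcal B$ with $n$ binary observable variables, size polynomial in $n$, and violation at most $\varepsilon$, for which the following holds. Let $\mathcal B'$ be a network with the same observable variables that is isotone in distribution and has cost at most $2^{\,n(\varepsilon/\log n)^{50}}$. If*

*a. $\mathcal B'$ is $K$-compatible with $\mathcal B$, or*

*b. the observable variables of $\mathcal B'$ have no parents,*

*then the distance between $\mathcal B$ and $\mathcal B'$ exceeds $\frac12-\varepsilon$.*

**Proof**. Let $\mathcal B$ be the polytree of Lemma 6. In case b, making the priors of the observable variables uniform changes neither the output function nor the cost of $\mathcal B'$. It thus suffices to treat case a.

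We have $M>n/(4q^{45})$ and $q\le2(K^2+2)(\log n)/\varepsilon$. For large $n$, therefore,
$$M/q^4>n/(4q^{49})\ge n(\varepsilon/\log n)^{50},$$
and Section 5.2 applies to $\mathcal B'$.

Since $g$ is isotone, $\overline g(w,D)$ is nondecreasing in $w$. Its expectation consequently does not decrease from $Q_t^+$ to $Q_{t+1}^-$. By Lemma 8, it decreases by at most $10/M$ from $Q_t^-$ to $Q_t^+$. As $T+1\le q^{12}$ and $M\ge q^{31}$, we find
$$\mathbb E_{Q_0^-}\,\overline g-\mathbb E_{Q_T^+}\,\overline g\le10(T+1)/M\le1/q.$$
By (4), the corresponding difference for $\overline f=\sigma$ is at least $1-4/q$. It follows that $2\max_x|f(x)-g(x)|\ge1-5/q>1-2\varepsilon$. □

Taking $\varepsilon=n^{-\delta/51}$ gives the bound $2^{n^{1-\delta}}$ stated in the abstract. Taking $\varepsilon=1/\log n$ gives $2^{n/\log^{100}n}$, which matches Proposition 1a up to a polylogarithmic factor in the exponent.

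The theorem can also be read as a statement about domains. The function $f^*(x)=\max_{y\preceq x}f(y)$ is exactly isotone, and a polytree of polynomial size represents it with error at most $\varepsilon$ on every observation. Yet every isotone network covered by the theorem errs on $f^*$ by more than $\frac12-2\varepsilon$ on some observation.

## 6 CONCLUSIONS

We showed that a monotone domain can have an accurate and tractable Bayesian network, while every compatible isotone network of cost up to $2^{n/\log^{100}n}$ is essentially no better, in the worst case, than a constant. Among compatible networks, no method for learning or repair can therefore guarantee monotonicity, small junction trees and uniform accuracy together, whatever time and data it is given.

The result is asymptotic, and we have not optimised its exponents. The shifts are obtained by a probabilistic argument, and the polytree's intermediate variables have polynomially many values. Like monotonicity itself, the error is taken over all observations, however improbable.

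Four questions remain open. We do not know whether the bound holds when the observable variables have parents and their distribution may change arbitrarily, or whether it extends to monotonicity in mode. We also do not know whether a similar example exists with a bounded number of values per variable. Finally, violations of $o(1/n)$ can be repaired cheaply and violations of $n^{-1/100}$ in general cannot; the threshold between them is yet to be located.

## References

[1] L.C. van der Gaag, H.L. Bodlaender, A. Feelders. Monotonicity in Bayesian networks. *UAI*, 2004.

[2] M.T. Rietbergen, L.C. van der Gaag, H.L. Bodlaender. Provisional propagation for verifying monotonicity of Bayesian networks. *ECAI*, 759–764, 2014.

[3] A. Feelders, L.C. van der Gaag. Learning Bayesian network parameters under order constraints. *International Journal of Approximate Reasoning* 42, 2006.

[4] M.T. Rietbergen. *Restoring Monotonicity in Bayesian Networks*. Master's thesis, Utrecht University, 2010.

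[5] É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica* 8, 1988.

[6] D. Mikulincer, D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. *NeurIPS*, 2022.

[7] E. Gergatsouli, B. Lucier, C. Tzamos. Black-box methods for restoring monotonicity. *ICML*, 2020.

[8] G.G. Lorentz, K.L. Zeller. Degree of approximation by monotone polynomials II. *Journal of Approximation Theory* 2, 1969.

[9] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 1994.

[10] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[11] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing* 39, 2009.

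[12] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing* 45, 1835–1869, 2016.

[13] S.J. Berkowitz. *On Some Relationships Between Monotone and Non-Monotone Circuit Complexity*. Technical report, University of Toronto, 1982.
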